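\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite,url,algorithm,algorithmic}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Exact and Stable DFT Computation for Signals with Random or Additively Structured Support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the computation of the Discrete Fourier Transform (DFT) of an $N$-length signal with known frequency support, where $N$ is a power of $2$. For a random support of expected size $k=O(N^\alpha)$, $\alpha<1$, Pochimireddy, Siripuram and Osgood gave an $O(k\log k)$ algorithm whose linear systems have bounded average size. We show that its sampling pattern amplifies worst-case noise by a power of $k$, and we give an exact algorithm that amplifies it by a constant. For fixed $\eps>0$ and all large $k\le N$, the new algorithm reads at most $(1+\eps)k$ samples, at positions independent of the support. It uses dense DFTs of total length at most $(1+\eps)k$ and $O(k\log\log k)$ other operations. These guarantees fail with probability at most $\exp(-k^{1/50})$ over the support. We also obtain exact and stable $O(k\log k)$ algorithms for every support with bounded doubling and, with high probability, for random subsets of such sets.
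\end{abstract}

\section{Introduction}
The subject of this paper is the recovery of DFT coefficients whose locations are given in advance. Let $N=2^M$, let $\omega=e^{2\pi i/N}$, and write
\[
\F f(j)=\sum_{t\in\Z_N}f(t)\,\omega^{-jt},\qquad j\in\Z_N .
\]
For $\JJ\subseteq\Z_N$, the space $\BB^\JJ$ consists of the signals
\[
f(t)=\sum_{j\in\JJ}c_j\,\omega^{jt},\qquad c_j=\F f(j)/N .
\]
\begin{quote}
(Stable DFT with known support) Knowing $\JJ$, can we find the $c_j$ from about $|\JJ|$ samples of $f$, as quickly and as reliably as a dense DFT of length $|\JJ|$?
\end{quote}

For any support of size $k$, the first $k$ samples determine the coefficients through a Vandermonde system. It can be solved with $O(k\log^2k)$ operations \cite{KL}, but it may be exponentially ill conditioned \cite{Pan}. For random supports, Pochimireddy, Siripuram and Osgood \cite{PSO} combine FFTs with many small systems. They reach $O(k\log k)$ expected operations with systems of average size $O(1)$, and they take this average size as their measure of stability.

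Small systems can still be nearly singular. A random support contains pairs of frequencies that the samples of \cite{PSO} can barely tell apart, whatever decoder is used (Proposition~\ref{prop:unstable}). Our goal is to 1) bound the effect of noise itself, 2) reduce the samples and the arithmetic to essentially those of one dense DFT, and 3) cover supports with additive structure, an extension proposed in \cite{PSO}.

Section~\ref{sec:setup} states the model and summarizes the results, and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:trees} and~\ref{sec:shift} treat congruence trees and shifted sampling. The algorithm is described in Section~\ref{sec:alg} and analyzed in Section~\ref{sec:analysis}. The theorems are in Section~\ref{sec:final}. The standard facts (T1)--(T6) used in the proofs are listed in Section~\ref{sec:tools}.

\section{Problem setup and result summary}\label{sec:setup}
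For $\KK\subseteq\Z_N$, we write $\JJ\sim\KK^{\downarrow k}$ if each element of $\KK$ is put in $\JJ$ independently with probability $k/|\KK|$. We call this a random subset of density $k/|\KK|$. The symbol $\log$ means $\log_2$. The letters $C,c$ denote positive absolute constants that may change from line to line.

Following \cite{PSO}, an \emph{SoE-SDFT algorithm} computes the coefficients from FFT blocks and linear systems, subtracting known coefficients as it goes. It is a $(1,k\log k)$ algorithm if its systems have average size $O(1)$ and it uses $O(k\log k)$ operations. Complex arithmetic is exact. An arithmetic operation, a comparison, an index operation and an access to a root of unity each cost one unit. An algorithm may be prepared for given $N$, $\KK$, $k$ and $\eps$. All further work, including the formation of the systems for the particular $\JJ$, is counted.

\begin{defn}
Suppose an algorithm reads the samples in $\II\subseteq\Z_N$. Its \emph{noise gain} on $\BB^\JJ$ is the least $\kappa$ such that, for all $f\in\BB^\JJ$ and all $e\in\mathbb C^{\II}$, its output $(\hat c_j)$ on the data $f_\II+e$ satisfies
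\[
\Big(\sum_{j\in\JJ}|\hat c_j-c_j|^2\Big)^{1/2}\le\kappa\,\frac{\|e\|_2}{\sqrt{|\II|}} .
\]
\end{defn}
By Parseval's identity, $\kappa$ compares the root mean square error of the reconstructed signal on all of $\Z_N$ with that of the data. The dense DFT has $\kappa=1$. Taking $e=0$ shows that an algorithm with finite gain is exact.

Our main result is Theorem~\ref{thm:main}. For $\JJ\sim\Z_N^{\downarrow k}$, fixed $\eps>0$ and large $k$, it compares with \cite{PSO} as follows.
\begin{center}
\begin{tabular}{l|l|l}
 & Algorithm of \cite{PSO} & Theorem~\ref{thm:main}\\ \hline
Noise gain & $k^{\Omega(1)}$ (Proposition~\ref{prop:unstable}) & $O(1)$\\
Samples, and total FFT length & $O(k)$ & at most $(1+\eps)k$\\
Operations outside the FFTs & $O(k\log k)$, in expectation & $O(k\log\log k)$\\
Average system size & $O(1)$ & $O(1)$\\
Range of $k$ & $k=O(N^\alpha)$, $\alpha<1$ & $k\le N$\\
Failure probability & $o(1)$ & at most $\exp(-k^{1/50})$
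\end{tabular}
\end{center}
Since so little work is done outside the FFTs, recent bounds for the dense DFT carry over. They give $o(k\log k)$ operations in exact arithmetic (Corollary~\ref{cor:fast}), which is below the order suggested in \cite{PSO} as possibly optimal.

Theorem~\ref{thm:additive} concerns sets with $|\KK+\KK|\le D|\KK|$. For fixed $D$, it gives $O(k\log k)$ operations, $O(k)$ samples and bounded gain. This holds for $\JJ=\KK$ itself, and with high probability for $\JJ\sim\KK^{\downarrow k}$.

The results are asymptotic and the constants are large. The gain measures sensitivity to the data, and does not address rounding inside a particular FFT routine. We do not settle whether \emph{every} support admits an exact $O(k\log k)$ algorithm.

\section{Related work}\label{sec:related}
The closest works are \cite{PSO} and its predecessor \cite{PSO0}. From \cite{PSO} we take the plan of moving up the congruence tree while subtracting resolved coefficients. From \cite{PSO0} we take pivots and the radix-2 transform for homogeneous sets. That paper obtains $O(k\log k)$ operations for random subsets of homogeneous sets, without a stability bound, and $O(k\log^2k)$ for sets of bounded doubling. Solving one system per aliasing class is also the basis of multicoset sampling \cite{VB}.

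For unknown random supports, the peeling algorithms of \cite{PR,Ghazi} use several unrelated subgroups, which $\Z_{2^M}$ does not have. Filter-based sparse FFT and set query algorithms \cite{HIKP,Kap,GSS} allow arbitrary supports. They work to a prescribed precision, succeed with some probability for each signal, and have running time bounds of $k\log N$ or more. In particular, \cite{Kap} uses $O(k)$ samples and $O(k\log^{3+\delta}N)$ time. Lattice methods \cite{Kam,BKPU} also allow arbitrary frequency sets. They choose their own grids, and use logarithmic oversampling or iterative solvers.

Our analysis needs norm bounds for random submatrices of Hadamard matrices with no logarithmic loss. Tropp \cite{Tropp} proved such a bound when a fixed proportion of the rows and columns is kept, using the polynomial extrapolation of Bourgain and Tzafriri \cite{BT}. We need all proportions, so we start the same extrapolation from a sharper estimate. That estimate uses the Riesz product argument from the theory of Sidon systems (see \cite{BL}). Lemma~\ref{lem:pivots} uses the entropy inequality behind polarization \cite{WZ,Arikan}, and is in the spirit of Hochman's inverse theorem for entropy \cite{Hochman}.

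\section{Congruence trees}\label{sec:trees}
The congruence tree of a nonempty set $\KK$ splits it into classes modulo $1,2,4,\dots,N$. The \emph{valuation} of a nonzero element of $\Z_N$ is the exponent of the largest power of $2$ dividing it. The \emph{pivots} of $\KK$ are the valuations of its nonzero differences. These are the levels at which some node splits. If there are $P$ pivots, then $|\KK|\le2^P$. We put
\[
\rho(\KK)=2^P/|\KK|,
\]
and call $\KK$ \emph{homogeneous} if $\rho(\KK)=1$. The set $\Z_N$ is homogeneous.

Every $\KK$ lies in a homogeneous set of size $2^P$. To build one, descend the tree of $\Z_N$ and keep both children at each pivot level. At any other level at most one child meets $\KK$. Keep that child, or either child if neither does.

\begin{lemma}\label{lem:pivots}
If $|\KK+\KK|\le D|\KK|$, then $\log\rho(\KK)\le CD^2\log(2D)$.
\end{lemma}
\begin{IEEEproof}
For a random element $Z$ of $\Z_N$ with binary digits $Z_r$, let $h_r(Z)=H(Z_r\mid Z\bmod 2^r)$, where $H$ is entropy in bits. Then $H(Z)=\sum_rh_r(Z)$. Suppose $X$ and $Z$ are independent. Their residues modulo $2^r$ determine both $X+Z$ modulo $2^r$ and the carry into digit $r$. Hence
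\begin{equation}\label{eq:digit}
h_r(X+Z)\ge H(X_r\oplus Z_r\mid X\bmod2^r,\ Z\bmod2^r)\ge\max\{h_r(X),h_r(Z)\}.
\end{equation}

Let $X,X'$ be independent and uniform on $\KK$. Write $h_r(X)=h(a)$, where $h$ is the binary entropy function and $0\le a\le1/2$. By \eqref{eq:digit} and (T5), $h_r(X+X')\ge h(2a(1-a))$. The ratio
\[
\frac{h(2a(1-a))-h(a)}{\min\{h(a),1-h(a)\}}
\]
is continuous and positive on $(0,1/2)$, and it tends to $1$ at both ends. It is therefore bounded below by a positive constant. Summing over $r$ gives
\[
\sum_r\min\{h_r(X),1-h_r(X)\}\le C\big(H(X+X')-H(X)\big)\le C\log D .
\]
So the set $R=\{r:h_r(X)\ge1/2\}$ satisfies
\begin{equation}\label{eq:R}
|R|\le\log|\KK|+C\log D,\qquad\sum_{r\in R}h_r(X)\ge\log|\KK|-C\log D .
\end{equation}

It remains to bound the number $b$ of pivots outside $R$. Let $m=\lceil\log(2D)\rceil$. We may assume $b\ge m$. Choose one element of $\KK-\KK$ with each of these $b$ valuations. Let $Z$ be the sum of a uniformly random $m$-subset of these elements, independent of $X$. The difference of the sums of two distinct subsets has one of the $b$ valuations. Thus $H(Z)=\log\binom bm$, and $h_r(Z)=0$ for $r\in R$. By \eqref{eq:digit}, \eqref{eq:R} and (T6),
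\[
\log|\KK|-C\log D+\log\binom bm\le H(X+Z)\le\log|\KK|+(2m+1)\log D .
\]
Since $\binom bm\ge(b/m)^m$ and $D^{1/m}\le2$, we get $b\le CmD^2$. Finally, $P\le|R|+b$.
\end{IEEEproof}

\section{Shift and sample}\label{sec:shift}
Let $\KK$ be homogeneous with pivots $r_1<\dots<r_P$. Its nodes of \emph{depth} $d$ are its $2^d$ classes modulo $2^{r_d+1}$. The only node of depth $0$ is $\KK$. Put $g_i=N/2^{r_i+1}$. Let $\II_d$ be the set of subset sums of $g_1,\dots,g_d$, and let $\II^d$ be the set of subset sums of $g_{d+1},\dots,g_P$. The translates $s+\II_d$ with $s\in\II^d$ are disjoint. For $\KK=\Z_N$, the set $\II_d$ is the subgroup of order $2^d$, and $\II^d=\{0,\dots,N/2^d-1\}$.

For $\JJ\subseteq\KK$, a signal $f\in\BB^\JJ$, a node $v$ and a shift $s$, define
\[
y_v(s)=\sum_{j\in\JJ\cap v}c_j\,\omega^{js}.
\]
We write $U(S,X)$ for the matrix $(\omega^{js})_{s\in S,\,j\in X}$. A \emph{Hadamard matrix} is a square complex matrix with entries of modulus one and orthogonal columns. The next lemma restates the transform of \cite{PSO0}.

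\begin{lemma}\label{lem:fft}
\begin{enumerate}
\item The values $y_v(s)$ at all nodes of depth $d$ can be computed from the samples on $s+\II_d$ with $O(d2^d)$ operations. The map is $2^{-d/2}$ times a unitary matrix. For $\KK=\Z_N$ it is a scaled DFT of length $2^d$.
\item For each node $v$ of depth $d$, the matrix $U(\II^d,v)$ is Hadamard.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $v$ have depth $i-1$ and children $v_+,v_-$. The number $\omega^{jg_i}$ takes one value $\zeta$ on $v_+$ and the value $-\zeta$ on $v_-$. Hence
\[
y_{v_\pm}(s)=\tfrac12\big(y_v(s)\pm\bar\zeta\,y_v(s+g_i)\big).
\]
Starting from $y_\KK=f$, we obtain 1) from $d$ layers of these butterflies. For distinct $j,j'$ in a node of depth $d$, the valuation of $j-j'$ is some $r_i$ with $i>d$. So $\sum_{s\in\II^d}\omega^{(j-j')s}=\prod_{i>d}(1+\omega^{(j-j')g_i})=0$, which is 2).
\end{IEEEproof}

Each shift thus gives one equation at each node. The algorithm of \cite{PSO} uses depths at most $\lceil\log k\rceil$ and shifts of absolute value $O(\log k)$. Such samples cannot give bounded gain when $N/k$ is large.

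\begin{proposition}\label{prop:unstable}
Let $k\le N/4$, $r=\lceil\log k\rceil$, $A\ge1$ and $\JJ\sim\Z_N^{\downarrow k}$. With probability tending to one as $k\to\infty$, every algorithm whose samples lie in $\{s+tN/2^r:\ |s|\le A\log k,\ t\in\Z\}$ has
\[
\kappa\ge\frac{c\min\{k,N/k\}}{A\log^2k}.
\]
\end{proposition}
\begin{IEEEproof}
Put $p=k/N$ and $a=\lceil(N/k^2)\log k\rceil$. For large $k$, each class modulo $2^r$ has at least $a+1$ members. We can therefore cut from these classes at least $N/(4a)$ disjoint runs of $a+1$ consecutive members. Independently, each run contains two elements of $\JJ$ with probability at least $\binom{a+1}2p^2(1-p)^{a-1}\ge a^2p^2/4$. Since $Nap^2\ge\log k$, with probability $1-o(1)$ some run contains distinct $j,j'\in\JJ$.

At every permitted sample, the signal $g(t)=\omega^{jt}-\omega^{j't}$ satisfies
\[
|g(t)|\le2\pi A\log k\cdot\frac{a2^r}N\le4\pi A\log k\Big(\frac kN+\frac{\log k}k\Big).
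\]
Take $f=0$ and let the noise be the samples of $g$. An exact algorithm returns the coefficients of $g$, which is an error of norm $\sqrt2$.
\end{IEEEproof}

\section{Proposed algorithm: shift, test and sample}\label{sec:alg}
The algorithm has five stages. Stage $0$ solves systems of constant size, but only those that are well conditioned. This leaves a small constant fraction of the coefficients unresolved. Stages $1$ to $4$ use random shifts on much larger nodes. The unresolved frequencies are so sparse that a small fraction of extra samples gives them well conditioned systems. The probability that a node fails falls rapidly with its size, so very few large systems are ever formed. Errors can grow from stage to stage, and for this reason we keep the number of stages fixed.

\begin{algorithm}[ht]
\caption{Shift, test and sample}\label{alg:main}
\begin{algorithmic}[1]
\STATE Mark each cell good or bad, and mark all of $\JJ$ unresolved.
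\STATE Compute $y_v(s)$ for all cells $v$ and all $s\in S_0$ by Lemma~\ref{lem:fft}.
\STATE Resolve each nonempty good cell by a Vandermonde system.
\FOR{$i=1,2,3,4$}
\STATE Compute $y_u(s)$ for all blocks $u$ of stage $i$ and all $s\in S_i$ by Lemma~\ref{lem:fft}.
\STATE Test each block that contains an unresolved frequency. If it is regular, resolve it by \eqref{eq:solve}.
\ENDFOR
\STATE Return the coefficients, or report failure if a frequency is still unresolved.
\end{algorithmic}
\end{algorithm}

\subsection{Details}
Let $\KK$ be homogeneous, let $\JJ\sim\KK^{\downarrow k}$, and let $k$ be large. A constant $\lambda_0$ will be fixed in \eqref{eq:choice}. Choose $d_0$ so that $\lambda=k/2^{d_0}\in[\lambda_0,2\lambda_0)$. We treat two cases together.
\begin{itemize}
\item \emph{Case A.} Here $\KK=\Z_N$, $0<\eps\le1$, $k\le N/(1+\eps)$, and $\lambda_0$ is large in terms of $\eps$. Set $w=\lfloor(1+\eps/2)\lambda\rfloor$, $\theta=\lambda^{-20}$ and $\gamma=\eps/16$.
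\item \emph{Case B.} Here $\KK$ is any homogeneous set, $k\le\lambda_0|\KK|$, and $\lambda_0$ is a small absolute constant. Set $w=\theta=1$ and $\gamma=1/16$.
\end{itemize}
In Case A, the threshold for $k$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $\eps$.

\emph{Stage $0$.} The nodes of depth $d_0$ are called \emph{cells}. Each has $n_0=|\KK|/2^{d_0}\ge w$ elements. A cell $v$ is \emph{good} if $|\JJ\cap v|\le w$ and the points $\omega^j$, $j\in\JJ\cap v$, are at mutual distance at least $\theta$. Otherwise it is \emph{bad}. Let $S_0=\{0,\dots,w-1\}\subseteq\II^{d_0}$. In a good cell with $\mu$ frequencies, we solve the Vandermonde system given by $y_v(0),\dots,y_v(\mu-1)$. Let $Y$ be the set of elements of $\JJ$ that lie in bad cells.

\emph{Stages $1$ to $4$.} Put $\Lambda=\max\{\lambda,1\}$. Choose depths $d_0>d_1>\dots>d_4$ so that the numbers $L_i=\Lambda2^{d_0-d_i}$ satisfy
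\[
\tfrac12k^{1/4}<L_4\le k^{1/4},\qquad(\ln L_i)^{13}\le L_{i-1}<2(\ln L_i)^{13}\quad(i=2,3,4).
\]
All the $L_i$ tend to infinity with $k$, and
\begin{equation}\label{eq:sizes}
L_1=O\big((\log\log\log k)^{13}\big),\qquad2^{d_i}L_i=(\Lambda/\lambda)\,k .
\end{equation}
The nodes of depth $d_i$ are the \emph{blocks} of stage $i$. A block has $n_i=|\KK|/2^{d_i}\ge L_i$ elements and at most $L_i$ cells. The density of $\JJ$ is at most $\Lambda/n_0=L_i/n_i$.

Stage $i$ uses a set of shifts $S_i\subseteq\II^{d_i}$ with
\begin{equation}\label{eq:S}
\gamma L_i/2\le|S_i|\le2\gamma L_i .
\end{equation}
These sets are fixed in Lemma~\ref{lem:shifts} and do not depend on $\JJ$. With $\|\cdot\|$ the operator norm, define
\[
\Phi(S,X)=\|U(S,X)\|^2,\qquad G(S,X)=U(S,X)^*U(S,X)-|S|\,\mathrm{Id}.
\]
A matrix with no columns has norm zero.

\begin{defn}
A block $u$ of stage $i$ is \emph{regular} if
\[
|\JJ\cap u|\le2L_i,\qquad\Phi(S_i,\JJ\cap u)<C_0L_i,\qquad\|G(S_i,Y\cap u)\|<\gamma L_i/4 .
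\]
Here $C_0$ is $e$ times the absolute constant in Lemma~\ref{lem:moments} below.
\end{defn}

In a regular block $u$, let $A$ and $B$ consist of the columns of $U(S_i,\JJ\cap u)$ at the unresolved and the resolved frequencies, respectively. Let $z$ be the vector of values already computed in $u$. The remaining coefficients are the solution $x$ of
\begin{equation}\label{eq:solve}
A^*A\,x=A^*\big((y_u(s))_{s\in S_i}-Bz\big).
\end{equation}
All unresolved frequencies lie in $Y$, so the eigenvalues of $A^*A$ are within $\gamma L_i/4$ of $|S_i|$. By \eqref{eq:S} they are at least $\gamma L_i/4$, and the system has condition number at most $3$.

\section{Analysis}\label{sec:analysis}
The main task is to show that blocks are regular with high probability. Part 1 controls $\Phi$ and part 2 controls $G$. We then bound the noise gain and count the operations. For a random variable $Z$ and an integer $m\ge1$, write $[Z]_m=(\E|Z|^m)^{1/m}$.

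\subsection{Correctness - part 1}
In this part $U$ is any $n\times n$ Hadamard matrix, and $U(S,X)$ is its submatrix with rows $S$ and columns $X$. The function $\Phi$ is increasing and subadditive in each argument. Let $S$ and $X$ be independent random sets of density $L/n$, and put $A=U(S,X)$ and $\Phi=\Phi(S,X)$. We begin with very small $L$.

\begin{lemma}\label{lem:small}
If $1\le m\le\log n$ and $0\le L\le m$, then $\E\tr(A^*A)^m\le(Cm)^m$.
\end{lemma}
\begin{IEEEproof}
For $m<20$, use $\tr(A^*A)^m\le(|S||X|)^m$ and (T2). Otherwise put $b=\lfloor m/20\rfloor$. We first study the matrix $Q$ with rows $s_1,\dots,s_b$ and columns $x_1,\dots,x_b$, all drawn independently and uniformly.

The columns $u_x(s)=U_{sx}$ are orthonormal functions of a uniform row $s$. Call an index $j$ \emph{exceptional} if
\[
\Big|\E_s\Big(u_{x_j}\prod_{l<j}u_{x_l}^{\sigma_l}\Big)\Big|>3^{-b}\quad\text{for some }\sigma\in\{-1,0,1\}^{j-1}.
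\]
By Bessel's inequality, each $\sigma$ accounts for at most $9^b$ values of $x_j$. Given the earlier columns, $j$ is therefore exceptional with probability at most $27^b/n$. The number $g$ of exceptional indices satisfies $\Pr(g\ge r)\le(b\,27^b/n)^r\le2^{-mr/2}$. Hence
\[
\E g^m\le\sum_{r\ge1}(r2^{-r/2})^m\le C^m .
\]

Fix the columns, and let $Q'$ be $Q$ without the exceptional ones. In the rest of this paragraph $j$ runs over the indices that remain. If $|z_j|\le1$, then
\begin{equation}\label{eq:riesz}
\E_s\prod_j\big(1+\re(z_ju_{x_j})\big)\le2 .
\end{equation}
Indeed, the expansion has at most $3^b$ terms besides $1$. Each has mean of modulus at most $3^{-b}$, because its last index is not exceptional (conjugate the term if needed). For $|u|=1$ and complex $\zeta\ne0$, convexity gives
\[
e^{\re(\zeta u)}\le\cosh|\zeta|+\sinh|\zeta|\,\re(\zeta u/|\zeta|)\le e^{|\zeta|^2/2}\big(1+\re(zu)\big),\qquad z=\frac{\zeta}{|\zeta|}\tanh|\zeta| .
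\]
Apply this to each entry, and apply \eqref{eq:riesz} to each of the $b$ independent rows. For unit vectors $\alpha,\beta$ and $t>0$ we get $\E\exp(t\re(\alpha^*Q'\beta))\le2^be^{t^2/2}$. By Markov's inequality and (T4),
\[
\Pr(\|Q'\|>2t)\le2^b9^{4b}e^{-t^2/2}.
\]
Since $\|Q\|^2\le\|Q'\|^2+bg$, it follows that $[\|Q\|^2]_m\le Cm$.

Now $S$ has the law of the set of values in $\nu$ independent uniform draws, where $\nu$ is Poisson with mean $-n\ln(1-L/n)\le2m$. The same holds for $X$, with an independent $\nu'$. Adding or repeating rows and columns cannot decrease the norm. Given $\nu$ and $\nu'$, subadditivity thus bounds $\Phi$ by a sum of $\lceil\nu/b\rceil\lceil\nu'/b\rceil$ variables, each distributed as $\|Q\|^2$. Therefore
\[
\E\tr(A^*A)^m\le\E(\nu'\Phi^m)\le(Cm)^m\;\E\lceil\nu/b\rceil^m\;\E\big(\nu'\lceil\nu'/b\rceil^m\big).
\]
Both expectations on the right are at most $C^m$, by (T2).
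\end{IEEEproof}

\begin{lemma}\label{lem:mean}
For all $1\le L\le n$, we have $\E\Phi\le CL$.
\end{lemma}
\begin{IEEEproof}
If $L<2$, use $\Phi\le|S||X|$. Otherwise let $m=\lfloor\log L\rfloor$, and let $\psi(z)=\E\tr(A^*A)^m$ when both sets have density $z/n$. Expanding the trace shows that $\psi(z)=\sum_l\psi_lz^l$ is a polynomial of degree at most $2m$. It is at most $(Cm)^m$ on $[0,m]$ by Lemma~\ref{lem:small}. It is at most $n^{m+1}$ on $[0,n]$, because $\|U\|^2=n$. Applying (T3) to the two intervals gives
\[
|\psi_l|L^l\le
\begin{cases}
C^mm^{m-l}L^l\le C^mL^m,&l\le m,\\
C^mn^{m+1-l}L^l\le C^mL^{m+1},&l\ge m+1.
\end{cases}
\]
Hence $\E\Phi\le\psi(L)^{1/m}\le CL^{1+1/m}$, and $L^{1/m}\le4$.
\end{IEEEproof}

Let $\xi_s$ be the indicator of $s\in S$. By orthogonality, the inner product over $S$ of two distinct columns is $G_{xx'}=\sum_s(\xi_s-\E\xi_s)\overline{U_{sx}}U_{sx'}$. Whenever $S$ has density at most $L/n$, (T1) gives
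\begin{equation}\label{eq:entry}
\Pr(|G_{xx'}|>t)\le4e^{-c\min\{t^2/L,\ t\}},\qquad[G_{xx'}]_m\le C\sqrt{mL}\quad(m\le L).
\end{equation}
This near orthogonality turns the bound on the mean into a bound on high moments.

\begin{lemma}\label{lem:moments}
For all $1\le L\le n$ and $1\le m\le L^{1/4}$, we have $[\Phi]_m\le CL$.
\end{lemma}
\begin{IEEEproof}
Let $u_x$ now denote column $x$ restricted to $S$, so that $\Phi=\sup_{\|a\|_2=1}\sum_{x\in X}|\langle a,u_x\rangle|^2$. Put $\beta=L^{3/4}$ and
\[
Z=\sup_{\|a\|_2=1}\sum_{x\in X}\min\{|\langle a,u_x\rangle|^2,\,2\beta\}\le\Phi .
\]
Let $\mathcal E$ be the event that $|G_{xx'}|\le\beta$ for all distinct $x,x'\in X$. Suppose $\mathcal E$ holds, and fix $a$. Say that $r$ of the terms $|\langle a,u_x\rangle|^2$ exceed $2\beta$, and that their sum is $\Sigma$. Gershgorin's theorem for the Gram matrix of these $r$ columns gives $\Sigma\le|S|+\beta r\le|S|+\Sigma/2$. Thus, in all cases,
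\[
\Phi\le Z+R,\qquad R=2|S|+|S||X|\,1_{\mathcal E^c}.
\]
By \eqref{eq:entry}, $\Pr(\mathcal E^c)\le4L^2e^{-c\sqrt L}$. The Cauchy--Schwarz inequality, (T2) and $m\le L^{1/4}$ give
\[
[R]_m\le CL+CL^2\Pr(\mathcal E^c)^{1/(2m)}\le CL .
\]

For fixed $S$, (T2) gives $(\E_XZ^m)^{1/m}\le2\E_X\Phi+2L$. Hence $[\Phi]_m\le2[\E_X\Phi]_m+CL$. The transpose of $U$ is also Hadamard, so exchanging rows and columns gives a second bound $\Phi\le Z'+R'$. Here $[R']_m\le CL$, and $(\E_SZ'^m)^{1/m}\le2\E_S\Phi+2L$ for fixed $X$. By Minkowski's inequality,
\[
[\E_X\Phi]_m\le\E_X(\E_SZ'^m)^{1/m}+[R']_m\le2\E\Phi+CL .
\]
Lemma~\ref{lem:mean} completes the proof.
\end{IEEEproof}

\subsection{Correctness - part 2}
We return to the algorithm. Cells are bad independently, with a common probability $\delta'$. In Case B, $\delta'\le\lambda^2$. In Case A, the points $\omega^j$ of a cell are $n_0$ equally spaced points of the circle, so each has at most $\theta n_0/2$ others within distance $\theta$. By (T1) and a union bound,
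\[
\delta'\le e^{-\eps^2\lambda/12}+\lambda^2\theta .
\]
We may therefore use the upper bound $\delta=9\lambda^{-18}$ in Case A and $\delta=\lambda^2$ in Case B. In both cases $w\delta^{1/8}$ can be made arbitrarily small by the choice of $\lambda_0$. We fix $\lambda_0$ so that
\begin{equation}\label{eq:choice}
\delta'\le\delta\le1/8,\qquad C_1w\delta^{1/8}\le\gamma/4,
\end{equation}
where $C_1$ is the absolute constant of the next lemma.

The elements of $Y$ come in clusters, so Lemma~\ref{lem:moments} does not apply to $Y$ directly. Moreover, we need $\|G\|$ to be a \emph{small} multiple of $L$. We deal with both points by a second extrapolation, this time in the probability that a cell is bad.

\begin{lemma}\label{lem:bad}
Let $u$ be a block of stage $i$, and write $L=L_i$ and $n=n_i$. Let $S\subseteq\II^{d_i}$ be random of density $\gamma L/n$, independent of $\JJ$. Let $m$ be the largest even integer not exceeding $L^{1/10}$. There is an absolute constant $C_1$ such that, for large $L$,
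\[
\Pr\big(\|G(S,Y\cap u)\|\ge C_1w\delta^{1/8}L\big)\le CwLe^{-m}.
\]
\end{lemma}
\begin{IEEEproof}
We may assume $\delta'>0$. For the cells $v\subseteq u$, take independent sets $W_v$, each with the law of $\JJ\cap v$ given that $v$ is bad. Switch on each cell independently with probability $\tau$, and let $Y_\tau$ be the union of the $W_v$ that are switched on. Then $Y\cap u$ has the law of $Y_{\delta'}$. Expanding the trace gives
\[
\phi(\tau):=\E\tr G(S,Y_\tau)^m=\sum_{l=1}^ma_l\tau^l .
\]
Here $a_l$ is the expected sum of $G_{x_1x_2}G_{x_2x_3}\cdots G_{x_mx_1}$ over the sequences in $\bigcup_vW_v$ that meet exactly $l$ cells, with $G_{xx}=0$.

\emph{A bound for all coefficients.} Let $\tau\le1/2$, and list each $W_v$ in uniformly random order. Split $Y_\tau$ into $w+2$ layers. For $h\le w+1$, layer $h$ holds the $h$-th element of each list that is switched on, if there is one. The last layer holds all the remaining elements. We claim that each layer can be coupled to lie inside a random subset of $u$ of density $L/n=\Lambda/n_0$. The cells are independent, so it is enough to check this in one cell.
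\begin{itemize}
\item The law of $W_v$ is invariant under a transitive group of permutations of $v$. We may take translations in Case A, and all permutations in Case B. So for $h\le w+1$, layer $h$ is a uniform singleton with probability at most $1/2$, and is otherwise empty. A random subset of $v$ of density $\Lambda/n_0$ is nonempty with probability at least $1-1/e>1/2$, and a random member of it is uniform on $v$. This gives the coupling.
\item The last layer is empty unless $|W_v|>w$. Given this event, $W_v$ has the law of $\JJ\cap v$ given $|\JJ\cap v|>w$. Inspect the elements of $v$ in random order until $w+1$ members of $\JJ$ have been found. The other members form a random subset of the uninspected elements, of density $\lambda/n_0\le\Lambda/n_0$. This again gives the coupling.
\end{itemize}
The second point and (T2) also show that $[|W_v|]_m\le w+1+2\lambda+m\le Cwm$.

By Lemma~\ref{lem:fft}, we can apply Lemma~\ref{lem:moments} to each layer. Subadditivity then gives $[\Phi(S,Y_\tau)]_{2m}\le CwL$, and likewise $[|Y_\tau|]_2\le CwL$. Also $\|G\|\le\Phi$, because $\Phi\ge|S|$ whenever there is a column. Hence $0\le\phi\le(CwL)^{m+1}$ on $[0,1/2]$, and (T3) yields
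\begin{equation}\label{eq:high}
|a_l|\le(CwL)^{m+1}\quad\text{for all }l.
\end{equation}

\emph{A better bound for the low coefficients.} There are at most $L^l$ sets of $l$ cells. The expected number of sequences within a given such set is at most $(Cwml)^m$. By \eqref{eq:entry} and H\"older's inequality, each sequence contributes at most $(C\sqrt{mL})^m$ in expectation over $S$. Since $m^{5/2}\le L^{1/4}$,
\begin{equation}\label{eq:low}
|a_l|\le L^l\big(Cwm^{5/2}\sqrt L\big)^m\le(CwL^{7/8})^m\quad\text{for }l\le m/8 .
\end{equation}

Use \eqref{eq:low} for $l\le m/8$ and \eqref{eq:high} for the other coefficients. Once $L\ge1/\delta$, we obtain $\phi(\delta')\le(CwL)^{m+1}\delta^{m/8}$. As $m$ is even, $\|G\|^m\le\tr G^m$, and Markov's inequality finishes the proof.
\end{IEEEproof}

\begin{lemma}\label{lem:shifts}
For large $k$, there are sets $S_1,\dots,S_4$ satisfying \eqref{eq:S} for which the following hold together with probability at least $1-\exp(-k^{1/50})$ over $\JJ$.
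\begin{enumerate}
\item Every block of stage $4$ is regular.
\item For $i=2,3,4$, at most $3k/L_i^3$ blocks of stage $i-1$ are irregular.
\item There are $\Omega(k)$ nonempty good cells.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Draw $S_i$ as in Lemma~\ref{lem:bad}. We bound the three ways of being irregular by (T1), by Lemma~\ref{lem:moments}, and by Lemma~\ref{lem:bad} with \eqref{eq:choice}. Over $S_i$ and $\JJ$ jointly, a given block is irregular with probability at most
\[
e^{-L_i/3}+e^{-m}+CwL_ie^{-m}\le\exp(-L_i^{1/11}).
\]
Let $\pi_i$ be the expected fraction of irregular blocks of stage $i$, given $S_i$. By Markov's inequality and (T1), with probability $1-o(1)$ the set $S_i$ satisfies both \eqref{eq:S} and $\pi_i\le\exp(-L_i^{1/12})$. Fix such sets.

For large $k$, each of the stages $1$ to $4$ has at most $k$ blocks. So 1) fails with probability at most $k\pi_4\le k\exp(-ck^{1/48})$. For 2), note that $\pi_{i-1}\le\exp(-(\ln L_i)^{13/12})\le L_i^{-3}$. The blocks of one stage are irregular independently, so by (T2) each bound in 2) fails with probability at most $\exp(-k/L_i^3)\le\exp(-k^{1/4})$. For 3), each cell is nonempty and good with probability at least $\min\{\lambda,1\}/2$. By (T1), 3) fails with probability $e^{-\Omega(k)}$.
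\end{IEEEproof}
The proof shows that a random draw of the shifts works with probability $1-o(1)$. For the rest of this section, assume 1)--3).

\subsection{Stability}
\begin{lemma}\label{lem:gain}
Algorithm~\ref{alg:main} resolves every frequency, and its noise gain is $O(1)$.
\end{lemma}
\begin{IEEEproof}
All blocks of stage $4$ are regular, so nothing is left unresolved. The tests depend only on $\JJ$, and noise does not affect them. Suppose the samples are perturbed by $e$. By Lemma~\ref{lem:fft}, the values $y_u(s)$ of stage $i$, taken over all $u$ and $s\in S_i$, change by a vector of norm at most $2^{-d_i/2}\|e\|_2$. Let $\Delta_i$ be the norm of the error in all the coefficients resolved by the end of stage $i$.

In a good cell, the rows of the inverse Vandermonde matrix are the coefficient vectors of the Lagrange polynomials. Each has $\ell_1$ norm at most $(2/\theta)^w$. So these systems have condition number at most $w^2(2/\theta)^w$, and
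\[
\Delta_0\le w(2/\theta)^w\sqrt{\lambda/k}\;\|e\|_2 .
\]
In \eqref{eq:solve} we have $\|(A^*A)^{-1}A^*\|\le2/\sqrt{\gamma L_i}$ and $\|B\|\le\sqrt{C_0L_i}$. Distinct blocks of a stage involve disjoint sets of frequencies, so these bounds also hold for the block diagonal matrices of the whole stage. Using \eqref{eq:sizes},
\begin{equation}\label{eq:recursion}
\Delta_i\le\Delta_{i-1}+\frac2{\sqrt{\gamma L_i}}\Big(2^{-d_i/2}\|e\|_2+\sqrt{C_0L_i}\,\Delta_{i-1}\Big)\le\frac C{\sqrt\gamma}\Big(\Delta_{i-1}+\frac{\|e\|_2}{\sqrt k}\Big).
\end{equation}
Four steps give $\Delta_4=O(\|e\|_2/\sqrt k)$. The number of samples is $O(k)$, by \eqref{eq:samples} below.
\end{IEEEproof}

\subsection{Complexity}\label{sec:cost}
The work falls into three parts.
\begin{enumerate}
\item \emph{Transforms.} By \eqref{eq:sizes} and \eqref{eq:S}, their total length is
\begin{equation}\label{eq:samples}
\sum_{i=0}^42^{d_i}|S_i|\le\frac{w+8\gamma\Lambda}{\lambda}\,k .
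\end{equation}
This also bounds the number of samples. It is at most $(1+\eps)k$ in Case A, and it is $O(k)$ in Case B.

\item \emph{Bookkeeping and stage $0$.} Regularity at stage $4$ gives $|\JJ|=O(k)$. Sorting $\JJ$ into cells and blocks takes $O(k)$ operations in Case A. It takes $O(k\log k)$ in Case B, where we read the pivot digits. Testing and solving a cell takes $O(w^3)=O(1)$ operations.

\item \emph{Stages $1$ to $4$.} A block with more than $2L_i$ frequencies is rejected by its count. For any other block, the two remaining tests ask whether three Hermitian matrices of order at most $2L_i$ are positive definite. Gaussian elimination decides this. So testing a block and solving \eqref{eq:solve} cost $O(L_i^3)$.

Stage $1$ costs $O(2^{d_1}L_1^3)=O(kL_1^2)=O(k\log\log k)$. For $i\ge2$, a block is tested only if it contains an irregular block of stage $i-1$. There are at most $3k/L_i^3$ of those, so each of these stages costs $O(k)$.
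\end{enumerate}
Each frequency is an unknown in exactly one system, and stage $0$ alone solves $\Omega(k)$ systems. The average system size is therefore $O(1)$. The systems of the later stages may be large, but they have condition number at most $3$.

\section{Final result}\label{sec:final}
\begin{theorem}\label{thm:main}
For every $0<\eps\le1$ there are constants $C_\eps$ and $k_\eps$ with the following property. Let $N$ be a power of $2$ and let $k_\eps\le k\le N$. Then there are a set $\II\subseteq\Z_N$ with $|\II|\le(1+\eps)k$ and an SoE-SDFT algorithm reading only $f_\II$ such that, with probability at least $1-\exp(-k^{1/50})$ over $\JJ\sim\Z_N^{\downarrow k}$:
\begin{enumerate}
\item the algorithm is exact on $\BB^\JJ$ and has noise gain at most $C_\eps$;
\item it uses DFTs whose lengths are powers of $2$ with sum at most $(1+\eps)k$, and at most $C_\eps k\log\log k$ other operations;
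\item every system it solves has condition number at most $C_\eps$, and the average system size is at most $C_\eps$.
\end{enumerate}
In particular, it is a $(1,k\log k)$ SoE-SDFT algorithm.
\end{theorem}
\begin{IEEEproof}
If $k>N/(1+\eps)$, one DFT of length $N$ suffices. It has gain one and needs no systems. Otherwise run Algorithm~\ref{alg:main} in Case A, and apply Lemmas~\ref{lem:shifts} and~\ref{lem:gain} and Section~\ref{sec:cost}.
\end{IEEEproof}

\begin{corollary}\label{cor:fast}
Fix $a>0$ and $0<\sigma\le1$. Suppose that, for powers of two $n\ge2$, the DFT of length $n$ can be computed with at most $an(\log n)^\sigma$ operations. Then the algorithm of Theorem~\ref{thm:main} needs at most $(1+\eps+o(1))\,ak(\log k)^\sigma$ operations, with its other guarantees unchanged.
\end{corollary}
\begin{IEEEproof}
Sum over the transforms, and use $\log\log k=o((\log k)^\sigma)$.
\end{IEEEproof}
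The radix-2 FFT gives $\sigma=1$. In exact complex arithmetic with unrestricted coefficients and supplied roots of unity, the preprint \cite{OAI} gives $\sigma=1-10^{-13}$. Later refinements give $\sigma=0.997$ \cite[Theorem 1.1]{YL}.

\begin{remark}
The bound on the gain proved above is exponential in a power of $1/\eps$. If $N/k$ is also large in terms of $\eps$, as it is in the range of \cite{PSO}, a change to stage $0$ gives gain $(2/\eps)^{C}$. Call a cell good if $|\JJ\cap v|\le w$ and all singular values of $U(S_0,\JJ\cap v)$ exceed $\theta$, and solve good cells by least squares. This notion is still invariant under translation.

To choose $S_0$, take independent uniform $s_1,\dots,s_w,x_1,\dots,x_w\in\Z_{n_0}$. As $n_0\to\infty$, the matrix $(e^{2\pi is_ax_b/n_0})$ converges in law to a matrix of independent uniform phases. Indeed, the character given by a nonzero integer matrix $T$ has mean $\Pr(Tx\equiv0\bmod n_0)$, which tends to zero. If the limit matrix has a singular value at most $\theta$, then some column is within $\theta\sqrt w$ of the span of the others. A unit normal to that span has a coordinate of modulus at least $w^{-1/2}$. Conditioning on all phases but that one bounds the probability by $w\theta$ for each column.

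So for large $n_0$, some fixed $S_0=\{s_1,\dots,s_w\}$ fails for at most a fraction $2w^2\theta$ of the tuples $x$. Tuples with a repeated entry always fail, and deleting columns cannot lower the least singular value. Hence $\delta'\le e^{-\eps^2\lambda/12}+2w^2\theta$, and \eqref{eq:choice} holds with $\lambda_0=C\eps^{-3}$. Now $\Delta_0\le\theta^{-1}\sqrt{\lambda/k}\,\|e\|_2$, and \eqref{eq:recursion} gives the claim.
\end{remark}

\begin{theorem}\label{thm:additive}
Let $N$ be a power of $2$, let $\KK\subseteq\Z_N$ have at least two elements, and put $\rho=\rho(\KK)$.
\begin{enumerate}
\item The DFT on $\BB^\KK$ can be computed exactly from $\rho|\KK|$ samples, with noise gain at most $1$ and $O(\rho|\KK|\log(\rho|\KK|))$ operations.
\item Let $k_0\le k\le|\KK|$. There is an algorithm reading $O(\rho k)$ fixed samples which, with probability at least $1-\exp(-k^{1/50})$ over $\JJ\sim\KK^{\downarrow k}$, is exact on $\BB^\JJ$, has noise gain $O(1)$, and uses $O(\rho k\log(\rho k))$ operations.
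\end{enumerate}
Here $k_0$ and the implied constants are absolute. If $|\KK+\KK|\le D|\KK|$, then $\rho\le(2D)^{CD^2}$. In particular, for fixed $D$, every support of size $k$ with doubling at most $D$ has an exact $O(k\log k)$ algorithm with noise gain at most $1$.
\end{theorem}
\begin{IEEEproof}
Let $\KK^*\supseteq\KK$ be homogeneous of size $\rho|\KK|$. For 1), apply Lemma~\ref{lem:fft} to $\KK^*$ at full depth with $s=0$, and keep the coefficients on $\KK$.

For 2), let $\lambda_0$ be the constant of Case B. If $k>\lambda_0|\KK|$, use 1). Otherwise let $\JJ'$ be an independent random subset of $\KK^*\setminus\KK$ of density $k/|\KK|$. Then $\JJ\cup\JJ'\sim(\KK^*)^{\downarrow\rho k}$ and $\BB^\JJ\subseteq\BB^{\JJ\cup\JJ'}$. Run Algorithm~\ref{alg:main} in Case B on $\JJ\cup\JJ'$, and keep the coefficients on $\JJ$. By averaging, some fixed $\JJ'$ attains the stated probability. The bound on $\rho$ is Lemma~\ref{lem:pivots}.
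\end{IEEEproof}

\section{List of tools/existing results used}\label{sec:tools}
\begin{enumerate}
\item[(T1)] \emph{(Chernoff and Bernstein bounds \cite{BLM})} Let $Z$ be a sum of independent indicators with mean $\mu$, and let $0<t\le1$. Each of the events $Z\ge(1+t)\mu$ and $Z\le(1-t)\mu$ has probability at most $e^{-t^2\mu/3}$. If instead $Z$ is a sum of independent centered complex variables of modulus at most $1$ and total variance at most $L$, then $\Pr(|Z|>t)\le4e^{-c\min\{t^2/L,\,t\}}$ for all $t>0$.

\item[(T2)] \emph{(Self-bounding functions \cite[Theorem 6.12]{BLM})} Let $\xi_x$ be independent indicators, and let $Z=\sup_a\sum_x\xi_xh_a(x)$ with $0\le h_a(x)\le\beta$. Deleting one $x$ lowers $Z$ by at most $\beta$, and these decreases sum to at most $Z$. The cited theorem then gives $\E e^{Z/\beta}\le e^{(e-1)\E Z/\beta}$. Consequently
\[
\Pr(Z\ge2\E Z+\beta t)\le e^{-t},\qquad[Z]_m\le2\E Z+\beta m .
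\]
With $\beta=1$, this covers sums of independent indicators and, in the limit, Poisson variables.

\item[(T3)] \emph{(Coefficients of a bounded polynomial)} If $\psi(z)=\sum_{l\le d}\psi_lz^l$ and $|\psi|\le B$ on $[0,a]$, then $|\psi_l|\le6^dBa^{-l}$. Indeed, Bernstein's lemma gives $|\psi|\le(3+\sqrt8)^dB$ in the ellipse $|z|+|z-a|\le3a$. This ellipse contains the disc $|z|\le a$, where Cauchy's estimate applies.

\item[(T4)] \emph{(Nets \cite[Chapter 4]{Ver})} The unit sphere of $\mathbb C^b$ has a $1/4$-net with at most $9^{2b}$ points. For any matrix $Q$, we have $\|Q\|\le2\max\re(\alpha^*Q\beta)$, where $\alpha$ and $\beta$ run over $1/4$-nets of the two unit spheres.

\item[(T5)] \emph{(Mrs.\ Gerber's lemma \cite{WZ}, applied in each variable)} Let $(B,V)$ and $(B',V')$ be independent pairs in which $B$ and $B'$ are bits. If $H(B\mid V)=H(B'\mid V')=h(a)$ with $0\le a\le1/2$, then $H(B\oplus B'\mid V,V')\ge h(2a(1-a))$.

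\item[(T6)] \emph{(Pl\"unnecke--Ruzsa inequality \cite{TV})} If $|\KK+\KK|\le D|\KK|$ in an abelian group, then $|m\KK-l\KK|\le D^{m+l}|\KK|$. Here $m\KK$ is the $m$-fold sumset.
\end{enumerate}

\end{document}
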